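# Among Single-Entry Jackson Networks, Only Tandem Lines Always Have a Monotone Optimal Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an exponential tandem queue with linear holding costs, some average-cost optimal policy never gives a node less resource when that node's queue grows. We prove a converse for controllers that observe all queues. Among open Jackson networks with one entry node, only tandem lines have this property for all service rates and costs. Moreover, in every network whose routing branches, any on/off pattern on a finite rectangle of states is forced on all optimal policies by suitable data. The construction allows any load at one node and makes the other nodes fast. Monotonicity also fails with quadratic resource costs, where we compute the limiting allocation of a fast node. Finally, it fails in a lightly loaded two-node tandem whose first service has two observed phases.

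**Keywords:** Markov decision problem; Tandem system; Jackson network; Monotone policy; Average costs

## 1. Introduction

A controller chooses how much service resource to use at each node of a queueing network, and pays both for resource and for waiting. One expects that a node should not receive less resource when its own queue becomes longer. This monotonicity justifies thresholds and switching curves, and it shortens the numerical search for a policy. Liu, Chen and Wu (2015, Theorem 1) state it for two exponential nodes in tandem, each acting on its own queue length. They propose extending their analysis to decisions based on all queues, to feedback, to general service times and to $n$ nodes. We ask how far monotonicity survives when decisions are based on all queues.

The positive theory is classical. Rosberg et al. (1982) obtained a switching curve for two nodes in series. Weber and Stidham (1987) proved monotonicity for series and cycles of any length, and Veatch and Wein (1992) and Koole (2006) developed the method further. The induction in these results treats controlled events that move the state by a fixed vector. For closed networks with random routing and linear resource costs, Yao and Schechner (1989) showed that thresholds are optimal among policies in which each node sees only its own queue.

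Closest to our work are two examples of Weber and Stidham (1987). They show that their theorem can fail if holding costs are not convex, or if a server cannot be turned off. Kumar et al. (2013) give a queue with modulated arrivals whose optimal rate is not monotone in the arrival phase. Our examples have Poisson arrivals, linear holding costs, convex resource costs and servers that can be turned off. We know of no earlier result that characterizes the routings for which monotonicity holds. We prove the following.

- If the routing branches, the idling set of one node can be prescribed arbitrarily on a finite rectangle of states (Theorem 1). A second node may have any load, and all nodes but that one are fast.
- A network with one entry node has a monotone optimal policy for all data if and only if it is a tandem line (Theorem 2).
- With quadratic costs at the fast nodes and matched holding costs, the allocation of a fast node has an explicit limit. This limit tends to zero as its own queue grows (Theorem 3).
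- Without any branching, monotonicity can fail in light traffic when service has two observed phases (Theorem 4).

The cause is information. A service reveals where a customer goes next, which helps another node choose its speed. The benefit is an expected value of perfect information in the sense of Howard (1966), and it need not grow with the queue. To prescribe it state by state, we use the additivity of certainty equivalents under exponential utility, the constant risk aversion case of Pratt (1964).

Section 2 describes the model and Section 3 gives the optimality equation. Section 4 contains the theorems, and Section 5 lists what remains open. Two auxiliary properties are proved in the appendices.

## 2. Model description

A *network* has nodes $1,\dots,n$, Poisson arrival rates $\lambda_j\ge0$ and routing probabilities $P_{jk}$, $0\le k\le n$, where $0$ is the exit. Every customer eventually leaves, and every node has positive throughput $\gamma_j$.

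The network *branches* if some node has two possible destinations other than itself, counting the exit. It is a *tandem line* if, after relabelling, customers enter only at node 1 and $P_{jj}+P_{j,j+1}=1$ for all $j$, with $n+1$ read as the exit. Self-loops only rescale service rates.

An *instance* adds the following data.

1. *Service.* With resource $a\in[0,1]$, node $j$ serves at exponential rate $\mu_j(a)$, where $\mu_j(1)>\gamma_j$.
2. *Resource cost.* This allocation costs $c_j(a)$ per unit time. Both $\mu_j$ and $c_j$ are continuous, strictly increasing and zero at $0$.
3. *Holding cost.* Each customer at node $j$ costs $h_j>0$ per unit time.

The state is $x\in\mathbb N^n$. We write $|x|=\sum_jx_j$, denote the unit vectors by $e_j$, and put $e_0=0$. A *policy* $f$ assigns allocations $f_j(x)$, with $f_j(x)=0$ when $x_j=0$. It is *monotone* if $f_j(x+e_j)\ge f_j(x)$ for all $j$ and $x$.

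## 3. Optimization problem and optimality equation

Define
$$Aw(x)=\sum_j\lambda_j[w(x+e_j)-w(x)],\qquad \Delta_jw(x)=w(x)-\sum_{k=0}^nP_{jk}\,w(x-e_j+e_k),$$
the latter for $x_j\ge1$. A policy has cost rate $C_f=h\cdot x+\sum_jc_j(f_j)$ and generator $L_f=A-\sum_{j:x_j>0}\mu_j(f_j)\Delta_j$. It is *optimal* if it minimizes
$$\limsup_{t\to\infty}\frac1t\,\mathbb E_0\int_0^tC_f(X(r))\,dr .$$

Let $\phi_j(y)=\max_a\{\mu_j(a)y-c_j(a)\}$. This function is convex, nondecreasing, nonnegative and Lipschitz, and $\phi_j(0)=0$. Put
$$Hw(x)=\min_f\,(C_f+L_fw)(x)=h\cdot x+Aw(x)-\sum_{j:x_j>0}\phi_j(\Delta_jw(x)).$$

We use the standard vanishing discount construction (Weber and Stidham, 1987; Sennott, 1999). It applies because $h\cdot x\to\infty$ and full allocation gives an ergodic Jackson network with finite mean cost. Let $v^\alpha$ be the discounted value function. Along some sequence $\alpha\downarrow0$, we have $\alpha v^\alpha(0)\to g$ and $v^\alpha-v^\alpha(0)\to v$. Here $g$ is the minimal average cost, $v$ is bounded below, and
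$$Hv=g,\qquad v(0)=0,\qquad\text{in particular } g=Av(0).\tag{1}$$
An action attaining the minimum in $Hv(x)$ is called *greedy*. A policy that is greedy everywhere is optimal.

For a tandem line, set $d_0=e_1$, $d_j=e_{j+1}-e_j$ for $1\le j<n$, and $d_n=-e_n$. The monotonicity theorem of Weber and Stidham (1987), see also Koole (2006), gives
$$v(x+d_k)-v(x+d_k+d_j)\ \ge\ v(x)-v(x+d_j)\qquad(j\ne k)\tag{2}$$
whenever the four states lie in $\mathbb N^n$.

**Remark 1.** Constructions may use costs $c_j$ that are only nondecreasing. Under a policy of finite average cost, $\mathbb E|X(t)|$ is Lipschitz with bounded time averages, so it is $o(t)$. Node $j$ therefore completes services at long-run rate $\gamma_j$. Replacing each $c_j$ by the strictly increasing function $c_j+\mu_j$ adds $\sum_j\gamma_j$ to every finite average cost, and leaves the optimal policies unchanged.

## 4. Structural properties of the optimal policy

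**Property 4.1 (comparison).** Let $w(0)=0$.

(i) If $w\ge0$ and $\sup_{x\ne0}Hw(x)<g$, then $v\le w$.

(ii) If $w(x)=O(|x|)$ and $Hw(x)>g$ for all $x\ne0$, then $v\ge w$.

(iii) If a function as in (ii) exists and $v(x)=O(1+|x|^2)$, then every optimal policy is greedy at every state it can reach from $0$.

Now fix distinct nodes $i$ and $s$. Let $p_j$ be the probability that a customer at $j$ is at $s$ now or later, so that $p_s=1$ and $p_0=0$. Set
$$\beta=1-\sum_kP_{sk}p_k>0,\qquad \Lambda=\sum_j\lambda_jp_j=\beta\gamma_s,\qquad \nu=\beta\mu_s(1)>\Lambda,\qquad \phi(y)=\phi_s(\beta y).$$
Let $t_j$ be the mean number of services that a customer at $j$ receives before reaching $s$ or leaving, with $t_s=t_0=0$. Then $T(x)=\sum_jt_jx_j$ satisfies $T(x)\ge|x|-x_s$, and $\Delta_jT=1$ for $j\ne s$.

A *fast family* is a family of instances indexed by $M$ in which:

- $\mu_j(a)=Ma$ for $j\ne s$, and nothing else depends on $M$;
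- $c_j\equiv0$ or $c_j(a)=a^2$ for $j\ne s$;
- $h_i\le h_s$, and $h_j=h_s(1+t_j)$ for $j\ne i,s$.

Write $Rw(x)=h\cdot x+Aw(x)-\mathbf 1_{x_s>0}\,\phi_s(\Delta_sw(x))$. This operator does not depend on $M$, and (1) becomes
$$Rv_M(x)-g_M=\sum_{j\ne s,\ x_j>0}\phi_j(\Delta_jv_M(x)).\tag{3}$$

Let $W_x$ be a sum of independent $\mathrm{Bin}(x_j,p_j)$ variables. It counts the customers present who will need node $s$. For a sequence $U$, define $w_U(x)=\mathbb E\sum_{m=1}^{W_x}U(m)$. We have $w_U(x+e_k)-w_U(x)=p_k\,\mathbb EU(W_x+1)$, and $p_j=\sum_kP_{jk}p_k$ for $j\ne s$. Hence $\Delta_jw_U=0$ for $j\ne s$, while $\Delta_sw_U(x)=\beta\,\mathbb EU(W_x)$. Therefore
$$Hw_U(x)=Rw_U(x)=h\cdot x+\Lambda\,\mathbb EU(W_x+1)-\mathbf 1_{x_s>0}\,\phi(\mathbb EU(W_x)).\tag{4}$$
For $m\ge1$, put $\rho_U(m)=Rw_U(me_s)=h_sm+\Lambda U(m+1)-\phi(U(m))$.

**Property 4.2 (fast families).** Let $U\ge0$ have bounded increments, and let $\rho=\sup_{m\ge1}\rho_U(m)$ be finite.

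(i) $\limsup_Mg_M\le\max\{\rho,\Lambda U(1)\}$.

(ii) If $\rho<\liminf_Mg_M$, then $\limsup_Mv_M\le w_U$ pointwise, and $v_M(x)=O(1+|x|^2)$ for each large $M$.

(iii) Let $f$ be greedy at every state it can reach from $0$, and let $k,l\ge1$. Suppose $\phi_i(\Delta_iv_M)>0$ at $e_i+l'e_s$ for $0\le l'<l$, and $\phi_s(\Delta_sv_M)>0$ at $k'e_i+e_s$ for $0\le k'<k$. Then $f$ can reach $ke_i+le_s$.

Appendices A and B prove these two properties. We turn to the main construction.

**Theorem 1.** *Consider any network with nodes $i\ne s$ such that $0<p_i<1$. Let $\bar\mu>\gamma_s$, $N\ge2$ and $I\subseteq\{2,\dots,N\}\times\{1,\dots,N\}$ be arbitrary. There is an instance in which every optimal policy satisfies, for $1\le k,l\le N$,*
$$f_i(ke_i+le_s)=\begin{cases}0,&(k,l)\in I,\\ 1,&(k,l)\notin I.\end{cases}$$
*In this instance $\mu_s(a)=\bar\mu a$, the cost $c_s$ is convex and piecewise linear, and the other nodes have linear costs and linear, sufficiently large, service rates.*

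**Proof.** Identify $(k,l)$ with $ke_i+le_s$, and let $B=\{1,\dots,N\}^2$. Take $\varepsilon>0$ small, and set
$$z=1-\varepsilon,\qquad K=\lfloor\varepsilon^{-1/2}\rfloor,\qquad \kappa=\varepsilon^4,\qquad \theta=z^K(\nu-\Lambda z),\qquad \nu_0=\theta+\Lambda z,$$
where $\nu=\beta\bar\mu$. As $\varepsilon\to0$, we have $\theta\to\nu-\Lambda>0$ and $\nu_0\to\nu$. The terms $O(\kappa)$ and $o(\kappa)$ refer to this limit, with bounds depending only on the network, $\bar\mu$ and $N$.

*Step 1: the instance.* Define
$$U(m)=\frac{1-z^m}{\varepsilon},\qquad \eta_j=-\frac\theta\varepsilon\log(1-\varepsilon p_j),\qquad \psi(y)=-\frac\theta\varepsilon\log(1-\varepsilon y)+\Lambda zy\quad(0\le y<1/\varepsilon),$$
and
$$Y(x)=\mathbb EU(W_x)=\frac1\varepsilon\Big(1-\prod_j(1-\varepsilon p_j)^{x_j}\Big).$$
Since $U(m+1)=1+zU(m)$, we obtain the exact identity
$$\eta\cdot x+\Lambda\,\mathbb EU(W_x+1)-\psi(Y(x))=\Lambda.\tag{5}$$
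With $h=\eta$ and $\phi=\psi$, the expression (4) would thus be constant on $\{x_s\ge1\}$. We perturb this tie separately at each state of $B$.

With $p=p_i$,
$$Y(k,l)=pk+l-\frac\varepsilon2\big[(pk+l)^2-(p^2k+l)\big]+O(\varepsilon^2).$$
The pair $(pk+l,\,p^2k+l)$ determines $(k,l)$. So the values of $Y$ on $B\cup\{me_s:0\le m\le2N+1\}$ are separated by at least a constant times $\varepsilon$. The values $Y(me_s)=U(m)$ with $m>2N+1$ lie above all of these.

Let $\Sigma=I\cup\{me_s:0\le m\le K\}$, and let $\psi^*(r)=\sup_{0\le y<1/\varepsilon}\{ry-\psi(y)\}$. Take $c_s$ to be the linear interpolation of $\psi^*(\nu a)$ at $a=0$ and at the points $a=\psi'(Y(x))/\nu$, $x\in\Sigma$. Since $\psi'(U(K))=\nu$, the largest of these points is $1$. The cost $c_s$ is convex and nondecreasing, and $c_s(0)=0$.

On $[0,\infty)$, the resulting $\phi$ is the maximum of the tangents to $\psi$ at the points $Y(x)$, $x\in\Sigma$. Its slopes there lie in $[\nu_0,\nu]$, and $\phi\le\psi$. Because $\psi''\ge\theta\varepsilon$, there is a constant $c>0$ such that
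$$(\psi-\phi)(Y(x))=0\ \text{ on }\Sigma,\qquad (\psi-\phi)(Y(x))\ge c\varepsilon^3\ \text{ on }B\setminus I.\tag{6}$$

Use the fast family with $c_j\equiv0$ for $j\ne s$, and with
$$h_s=\eta_s,\qquad h_i=(1-\kappa)\eta_i.$$
Then $h_j\ge\eta_j$ for $j\ne i$, and $\min_jh_j$ is bounded away from zero as $\varepsilon\to0$.

*Step 2: bounds on the value function.* Let
$$D(m)=\frac{h_s}{\nu_0}\sum_{l\ge m,\ l>K}l\,(\Lambda/\nu_0)^{l-m}.$$
Then $\nu_0D(m)-\Lambda D(m+1)=h_sm\,\mathbf 1_{m>K}$. The sequence $D$ is affine for $m>K$, and $D(m)=o(\kappa)$ for fixed $m$.

By (5) and (6), $\rho_U(m)=\Lambda$ for $m\le K$. For $m>K$, the bound $\phi(y)\ge\Lambda zy$ gives $\rho_U(m)\le\Lambda+h_sm$. Since the slopes of $\phi$ are at least $\nu_0$, every constant $b\ge0$ satisfies
$$\rho_{U+D+b}(m)\le\Lambda-(\nu_0-\Lambda)b\qquad(m\ge1).\tag{7}$$
Property 4.2(i) with $b=0$ gives $g_M<\Lambda+\kappa$ for large $M$.

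For a lower bound, take the bounded sequence $\hat U=(1-\kappa)U-b_1$, where $b_1=\kappa(\Lambda+1)/(\nu_0-\Lambda)$. If $x_s\ge1$, then $Y(x)\ge1$, and convexity gives
$$\phi\big((1-\kappa)Y-b_1\big)\le(1-\kappa)\psi(Y)-\nu_0b_1.$$
From (4), (5) and $h\ge(1-\kappa)\eta$, it follows that
$$Hw_{\hat U}(x)\ge(1-\kappa)\Lambda+(\nu_0-\Lambda)b_1=\Lambda+\kappa.$$
If $x_s=0$ and $x\ne0$, then $Hw_{\hat U}(x)\ge\min_jh_j+\Lambda(1-\kappa-b_1)\ge\Lambda+\kappa$ as well. For large $M$, Property 4.1(ii) and (1) now give $v_M\ge w_{\hat U}$ and $g_M\ge\Lambda(1-\kappa-b_1)$.

Next use (7) with $b=2\Lambda(\kappa+b_1)/(\nu_0-\Lambda)$. Property 4.2(ii) yields $\limsup_Mv_M\le w_{U+D+b}$. We have also verified the hypotheses of Property 4.1(iii) for large $M$.

Thus every sequence $M\to\infty$ has a subsequence along which $(g_M,v_M)$ converges pointwise to some $(g_\infty,v_\infty)$. Uniformly over these limits,
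$$g_\infty=\Lambda+O(\kappa),\qquad u:=v_\infty-w_U=O(\kappa)\quad\text{on }\{|x|\le2N+1\}.\tag{8}$$

*Step 3: the working states.* Put $G=Rv_\infty-g_\infty$. By (3), $G(x)$ is the limit of $M\sum_{j\ne s,\,x_j>0}(\Delta_jv_M(x))^+$. Consequently:

- $G\ge0$;
- $\Delta_jv_\infty\le0$ for all $j\ne s$;
- $G(x)=0$ if $\Delta_jv_\infty(x)<0$ at every nonempty node $j\ne s$.

Let $\Omega=\{x:x_s\ge1,\ |x|\le2N\}$. The slopes of $\phi$ on $[0,\infty)$ are $\nu-o(1)$, so (4), (5) and (8) give
$$G=G_0+F+o(\kappa)\quad\text{on }\Omega,\tag{9}$$
where
$$G_0(x)=(h-\eta)\cdot x+(\psi-\phi)(Y(x)),\qquad F=\Lambda-g_\infty+Au-\bar\mu\Delta_su=O(\kappa).$$

On $B\setminus I$, (6) gives $G\ge c\varepsilon^3-O(\kappa)>0$. Also $G(e_i)\ge h_i-O(\kappa)>0$ by (4) and (8). In these states $i$ is the only nonempty node other than $s$. Hence $\Delta_iv_M>0$ there, eventually along the subsequence. Likewise $\phi_s(\Delta_sv_M)>0$ on $\Omega$, because $\Delta_sv_\infty=\beta Y+O(\kappa)$.

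*Step 4: the idling states.* We first show that, for $x\in\Omega$ and $j\ne s$ with $x_j\ge1$,
$$\Delta_jv_\infty(x)=0\quad\Longrightarrow\quad\Delta_jF(x)\le0.\tag{10}$$
Indeed, the nonpositive function $\Delta_ju=\Delta_jv_\infty$ then has a maximum at $x$. So $A\Delta_ju(x)\le0$ and $\Delta_s\Delta_ju(x)\ge0$. These operators are combinations of translations and therefore commute, which gives (10).

Let $\sigma=\kappa\eta_i/t_i$, which is of exact order $\kappa$. We have $G_0\ge-\sigma T$ on $\Omega$, with equality on $I$.

Let $x^*$ maximize $F-\sigma T$ on $\Omega$. A service at a node $j\ne s$ does not leave $\Omega$, so $\Delta_jF(x^*)\ge\sigma>0$ at every nonempty such node. By (10), $\Delta_jv_\infty(x^*)<0$ at all of them, and hence $G(x^*)=0$. Now (9) gives $F(x^*)\le\sigma T(x^*)+o(\kappa)$. Therefore
$$F\le\sigma T+o(\kappa)\quad\text{on }\Omega.$$

Suppose that $x\in I$ and $\Delta_iv_\infty(x)=0$. By (10) and $\Delta_iT=1$,
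$$F(x)\le\sum_kP_{ik}F(x-e_i+e_k)\le\sigma(T(x)-1)+o(\kappa).$$
Then (9) gives $G(x)\le-\sigma+o(\kappa)<0$, which is impossible. So $\Delta_iv_\infty<0$ on $I$, and eventually $\Delta_iv_M<0$ on $I$.

*Step 5: optimal policies.* Fix $\varepsilon$ small enough for the preceding steps. The strict signs found in Steps 3 and 4 hold eventually along every convergent subsequence, so they hold for all large $M$. For such $M$, the unique greedy action of node $i$ is $0$ on $I$ and $1$ on $B\setminus I$.

The set $I$ contains no state with $k=1$. Properties 4.1(iii) and 4.2(iii) therefore show that every optimal policy reaches all of $B$ and is greedy there. Remark 1 makes the costs strictly increasing. ∎

Theorem 1 applies to two nodes in tandem if customers skip node 2 with any probability in $(0,1)$: take $i=1$ and $s=2$. It also applies if they return from node 2 to node 1 with any probability in $(0,1)$: take $i=2$ and $s=1$. In either case the idling set can be a checkerboard of any finite size. No bound on the number of switches, in either queue length, holds for all instances.

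**Theorem 2.** *Every branching network has an instance in which no optimal policy is monotone. A network with one entry node has a monotone optimal policy in every instance if and only if it is a tandem line.*

**Proof.** Let node $r$ have distinct destinations $j,k\ne r$, with $j\ne0$. Suppose all hitting probabilities between distinct nodes are $0$ or $1$. Then $j$ is hit almost surely from $r$, and hence from $k$. In particular $k\ne0$, and by symmetry $k$ is hit almost surely from $j$. A customer at $j$ then never leaves, a contradiction. So some pair $i\ne s$ has $0<p_i<1$, and Theorem 1 with $I=\{(2,1)\}$ proves the first claim.

A network with one entry node that does not branch is a tandem line. In a line, $e_j=d_0+\dots+d_{j-1}$, so repeated use of (2) gives $\Delta_jv(x+e_j)\ge\Delta_jv(x)$ for $x_j\ge1$. The smallest maximizer of $\mu_j(a)y-c_j(a)$ is nondecreasing in $y$. Hence the smallest greedy policy is monotone. ∎

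The cost $c_s$ in Theorem 1 was designed for the pattern. We now let the data of node $s$ be arbitrary. Consider the single queue with arrival rate $\Lambda$, service rate $\beta\mu_s(a)$ and costs $c_s,h_s$. Let $(g^0,V)$ be its solution of (1), and put $U(0)=0$ and $U(m)=V(m)-V(m-1)$. Then
$$h_sm+\Lambda U(m+1)-\phi(U(m))=g^0\qquad(m\ge0).\tag{11}$$
Define the Jensen gap
$$J_k=\mathbb E\,\phi(U(W))-\phi(\mathbb E\,U(W)),\qquad W=1+\mathrm{Bin}(k,p_i).$$

**Theorem 3.** *Let $0<p_i<1$, and let the data of node $s$ be arbitrary. Take the fast family with $h_i=p_ih_s$ and $c_j(a)=a^2$ for $j\ne s$. Then any optimal policies $f^M$ satisfy*
$$\lim_{M\to\infty}f^M_i(ke_i+e_s)=\min\{1,\sqrt{J_k}\}\qquad(k\ge1),$$
*and $J_k\to0$ as $k\to\infty$. If full allocation is not greedy in the single queue with one customer, then $J_k>0$ for all large $k$. In that case no optimal policy is monotone once $M$ is large.*

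**Proof.** We first show that the increments $\omega_m=U(m+1)-U(m)$ are bounded. They are nonnegative, by (2) with $n=1$ and because $U(1)=g^0/\Lambda$. By (11),
$$\phi(U(m+1))-\phi(U(m))=h_s+\Lambda\omega_{m+1}.$$
Hence $\omega_m\ge h_s/\nu$ and $U(m)\to\infty$.

The function $\chi(y)=\nu y-\phi(y)$ is concave and nondecreasing, with limit $c_s(1)$ at infinity. So the slopes of $\phi$ tend to $\nu$. For some $\nu'>\Lambda$ and all large $m$, we get $\Lambda\omega_{m+1}\ge\nu'\omega_m-h_s$. Thus $\omega$ is bounded or grows geometrically. Property 4.1(i), with $w(m)=C_1m^2+C_2m$ and large constants, gives $V(m)=O(m^2)$. So $\omega$ is bounded.

Put $U^\xi(m)=(1-\xi)U(m)+\xi U(m-1)$. The quantity $\rho_{U^\xi}(m)$ is concave in $\xi$. By (11) it equals $g^0$ at $\xi=0$ and $g^0+h_s$ at $\xi=1$. Therefore
$$\rho_{U^\xi}\ge g^0+\xi h_s\quad(0\le\xi\le1),\qquad \rho_{U^\xi}\le g^0+\xi h_s\quad(\xi\le0).$$
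Property 4.2(i) with $\xi=0$ gives $\limsup_Mg_M\le g^0$.

For small $\xi>0$, choose $m_0$ with $\xi^2h_sm_0\ge\Lambda\sup\omega$, and set $\hat U(m)=(1-\xi^2)U^\xi(\min\{m,m_0\})$. By convexity of $\phi$,
$$\rho_{\hat U}(m)\ge\xi^2h_sm+(1-\xi^2)(g^0+\xi h_s)-\mathbf 1_{m\ge m_0}\Lambda\sup\omega\ \ge\ g^0+\xi h_s/2.$$
If $x_s\ge1$, then (4), Jensen's inequality and $h\cdot x\ge h_s\mathbb EW_x$ give $Hw_{\hat U}(x)\ge\mathbb E\rho_{\hat U}(W_x)$. If $x_s=0$ and $x\ne0$, then $Hw_{\hat U}(x)\ge\min_jh_j+\Lambda\hat U(1)$. Both bounds are at least $g^0+\xi h_s/2$ for small $\xi$.

For large $M$, Property 4.1(ii) gives $v_M\ge w_{\hat U}$ and $g_M\ge\Lambda\hat U(1)$. Letting $\xi\downarrow0$ shows that $g_M\to g^0$ and $\liminf_Mv_M\ge w_U$. Property 4.2(ii), applied to $U^\xi$ with $\xi\uparrow0$, then shows that $v_M\to w_U$.

By (3), (4) and (11),
$$\phi_i(\Delta_iv_M(ke_i+e_s))\ \longrightarrow\ Rw_U(ke_i+e_s)-g^0=J_k.$$
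The unique maximizer of $May-a^2$ on $[0,1]$ is $\min\{1,\sqrt{\phi_i(y)}\}$. This gives the stated limit for greedy actions. Moreover, the limit of $\phi_i(\Delta_iv_M(e_i))$ is at least $h_i$, and the limit of $\phi_s(\Delta_sv_M(k'e_i+e_s))$ is at least $\phi(U(1))\ge h_s$. By Properties 4.1(iii) and 4.2(iii), optimal policies are greedy at $ke_i+e_s$ for large $M$.

Finally, $J_k=\chi(\mathbb EU(W))-\mathbb E\chi(U(W))\to0$, since $\chi$ is bounded on $[0,\infty)$ and $W\to\infty$ in probability. If $J_k=0$, then $\chi$ is affine on $[U(1),U(k+1)]$. If this happens for infinitely many $k$, boundedness forces $\chi(U(1))=c_s(1)$, which says that full allocation is greedy with one customer. Otherwise the limiting allocations are eventually positive and tend to zero, so they decrease strictly at some $k$. ∎

For example, take $\mu_s(a)=\bar\mu a$ and $c_s(a)=a^2$. If full allocation is greedy with one customer, it is greedy in every nonempty state. The M/M/1 formulas then give $U(1)=h_s/(\nu-\Lambda)+1/\nu$, while greediness requires $\nu U(1)\ge2$. So Theorem 3 gives a counterexample with quadratic costs at all nodes whenever $h_s<1-\gamma_s/\bar\mu$.

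The same effect arises without branching if service reveals how much work remains. Consider two nodes in tandem with arrival rate $\lambda$ and $h_1=h_2=1$. Node 2 serves at rate $a$. Service at node 1 has a first phase of rate $Ma$, followed with probability $1/4$ by a second phase of rate $a$. The controller observes the phase.

**Theorem 4.** *In this two-phase tandem there are convex, piecewise linear, strictly increasing resource costs with the following property. For all large $M$, and then all sufficiently small $\lambda>0$, every optimal policy gives node 1 in its first phase the allocation $1/8$ in state $(1,1)$ and $1/16$ in state $(2,1)$.*

**Proof.** Let $c_1$ interpolate $(0,0)$, $(\frac1{16},0)$, $(\frac18,\frac7{16})$, $(1,\frac{21}2)$, and let $c_2$ interpolate $(0,0)$, $(\frac16,0)$, $(1,\frac{15}2)$. As in Remark 1, adding $a$ to both costs does not change the optimal policies. We have
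$$\phi_1(y)=\max\{0,\tfrac y{16},\tfrac y8-\tfrac7{16},y-\tfrac{21}2\},\qquad \phi_2(y)=\max\{0,\tfrac y6,y-\tfrac{15}2\}.$$
The greedy action of node 1 is $\frac1{16}$ when $\phi_1\in(0,\frac7{16})$, and $\frac18$ when $\phi_1\in(\frac7{16},1)$.

Write $v'$ and $v''$ for the values in the first and second phase, using $v'$ also when node 1 is empty. First let $\lambda=0$. The equations $l=\phi_2(v'(0,l)-v'(0,l-1))$ give $v'(0,l)=6,\frac{31}2,26$ for $l=1,2,3$. For $k\ge1$, put $\bar v(k,l)=\frac34v'(k-1,l+1)+\frac14v''(k,l)$. The optimality equations are
$$k+l=\phi_1\big(v''(k,l)-v'(k-1,l+1)\big)+\mathbf 1_{l>0}\,\phi_2\big(v''(k,l)-v''(k,l-1)\big),$$
$$k+l=\phi_1\big(M[v'(k,l)-\bar v(k,l)]\big)+\mathbf 1_{l>0}\,\phi_2\big(v'(k,l)-v'(k,l-1)\big).$$
Each determines its new unknown uniquely and continuously from earlier values.

Let $Z(k,l)=k+l-\mathbf 1_{l>0}\,\phi_2(\bar v(k,l)-v'(k,l-1))$. If $Z$ has a positive limit as $M\to\infty$, the second equation forces $v'-\bar v=O(1/M)$, and its $\phi_1$ term has that same limit. Induction along the columns gives these limits, which can be checked by substitution:

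| $(k,l)$ | $(1,0)$ | $(1,1)$ | $(1,2)$ | $(2,0)$ | $(2,1)$ |
|---|---|---|---|---|---|
| $v''$ | $35/2$ | $25$ | $209/6$ | $243/8$ | $955/24$ |
| $v'$ | $71/8$ | $143/8$ | $677/24$ | $21$ | $1493/48$ |
| $Z$ | $1$ | $1/2$ | $1/6$ | $2$ | $19/48$ |

Since $\frac{19}{48}<\frac7{16}<\frac12$, the greedy actions are as claimed for $\lambda=0$ and large $M$. Fix such an $M$.

The construction of Section 3 and Property 4.1 apply to this chain with the same proofs. Let $S$ be the mean work remaining in the system at full allocation. Each nonempty node at full allocation lowers $S$ at mean rate one. Hence, with large constants, $w=C_1S^2+C_2S$ satisfies $Hw\le-1$ off the empty state for all small $\lambda$. So $v\le w$, and $g=\lambda v'(1,0)\to0$ as $\lambda\to0$. The zero function then satisfies Property 4.1(ii), so $v\ge0$.

Every limit point of $v$ as $\lambda\to0$ solves the equations above. The strict inequalities therefore persist for small $\lambda$, and node 1 works in state $(1,0)$. By Property 4.1(iii), an optimal policy reaches $(0,1)$, then $(1,1)$ and $(2,1)$ in the first phase, and is greedy there. ∎

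## 5. Conclusion

For a controller that observes all queues, monotonicity extends from two nodes to exponential tandem lines of any length, and to no other single-entry Jackson network. Any positive amount of branching permits arbitrary finite idling patterns for suitable rates and costs. Three questions remain.

(i) With several entry nodes, Theorem 2 excludes all branching networks. It does not decide networks in which deterministic routes merge.

(ii) Theorems 1 and 3 use fast nodes, and Theorem 4 uses light traffic and observed phases. We do not know what happens when all nodes are heavily loaded.

(iii) We show that monotone policies are not optimal, but we do not determine the largest relative loss they can incur.

## Appendix A

**Proof of Property 4.1.** (i) Let $f$ attain the minimum in $Hw$, and let $\tau$ be the hitting time of $0$. For small $\alpha$ in the chosen sequence, $C_f-\alpha v^\alpha(0)\le\alpha w-L_fw$ off $0$. Follow $f$ until $\tau$ and a discount-optimal policy afterwards. Dynkin's formula and $w\ge0$ give
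$$v^\alpha(x)-v^\alpha(0)\le\mathbb E_x\int_0^\tau e^{-\alpha t}\big(C_f(X(t))-\alpha v^\alpha(0)\big)\,dt\le w(x).$$
Now let $\alpha\downarrow0$.

(ii) Apply Dynkin's formula and Fatou's lemma under a greedy policy. For every $t>0$,
$$v(x)\ge\inf v+t\Big[\min_jh_j\Big(|x|-t\sum_j\mu_j(1)\Big)-g\Big].$$
Hence $v(x)/|x|\to\infty$, and $v-w$ attains its minimum. At a minimizer $x$, we have $L_f(v-w)(x)\ge0$ for every $f$, so $g=Hv(x)\ge Hw(x)$. This forces $x=0$, and therefore $v\ge w$.

(iii) Let $f$ be optimal. Its time-averaged laws are tight, because its average cost is finite. By Fatou's lemma, it has a closed positive recurrent class whose stationary law $\pi$ satisfies $\pi(C_f)\le g$. In particular $\pi(|x|)<\infty$.

The jumps of $q(x)=|x|^2$ are $O(1+|x|)$, so truncation and dominated convergence give $\pi(L_fq)=0$. For $y$ in the class, Dynkin's formula and the ergodic theorem give $\mathbb E_yq(X(t))=o(t)$. Hence $\mathbb E_yv(X(t))=o(t)$.

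The residual $r=C_f+L_fv-g$ is nonnegative. Dynkin's formula for $v$ now gives $\pi(r)\le\pi(C_f)-g\le0$. So $f$ is greedy on the class.

Let $x$ minimize $v-w$ on the class. Then
$$Hw(x)\le(C_f+L_fw)(x)\le(C_f+L_fv)(x)=g,$$
so $x=0$. The class is closed, and therefore contains every state reachable from $0$. ∎

## Appendix B

**Proof of Property 4.2.** (i) and (ii). Let $\bar t=\max_jt_j$ and $Q=T^2+\bar t^{\,2}T$. A service at $j\ne s$ lowers $T$ by an amount with mean $1$ and absolute value at most $\bar t$. Hence $\Delta_jQ\ge2T$. Also $|AQ|$ and $|\Delta_sQ|$ are $O(1+T)$.

Set $w=w_U+\delta Q$ with $0<\delta\le1$. The functions $U$ and $\phi$ are Lipschitz, and $0\le W_x-x_s\le T(x)$. So there is a constant $C_0$, independent of $M$ and $\delta$, with
$$Rw(x)\le Rw_U(x_se_s)+C_0\delta+C_0T(x).$$
If $x\ne0$ and $T(x)=0$, this gives $Hw(x)\le\rho+C_0\delta$. If $T(x)>0$, then $T(x)\ge1$, and some nonempty node $j\ne s$ has $\phi_j(\Delta_jw(x))\ge2M\delta T(x)-1$. Since $Rw_U(x_se_s)\le\max\{\rho,\Lambda U(1)\}$, we conclude for large $M$ that
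$$\sup_{x\ne0}Hw(x)\le\rho+C_0\delta.$$
By Property 4.1(i), either $g_M\le\rho+C_0\delta$, or else $v_M\le w$ and $g_M=Av_M(0)\le\Lambda U(1)+C_0\delta$. Letting $\delta\downarrow0$ proves both claims.

(iii) We first show that a greedy action works at every nonempty node $j\ne i,s$. Put $h_0=0$. Since $h_m\le h_s(1+t_m)$ for all $m$, we have $h_j-\sum_mP_{jm}h_m\ge h_s$.

Run one system from $x$ under a discount-optimal policy. Start a second from $x-e_j+e_m$, where $m$ has law $P_{j\cdot}$. The second copies the first, except that it idles node $j$ until the first completes a service there. Route that customer to $m$, after which the systems coincide. Copying is feasible, because the second system has at least as many customers at every other node.

The coupling time is independent of $m$ and has hazard rate at most $M$. Hence $\Delta_jv^\alpha(x)\ge h_s/(\alpha+M)$, and so $\Delta_jv_M(x)>0$. For $c_j\equiv0$ or $c_j(a)=a^2$, this makes the greedy action positive.

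We now bring customers in one at a time, along routes without repeated nodes.

If some route from outside to $i$ avoids $s$, first bring $l$ customers to $s$. Any service needed at $i$ occurs in a state $e_i+l'e_s$ with $l'<l$. Then bring $k$ customers to $i$ along the route avoiding $s$.

Otherwise, first bring $k$ customers to $i$. Each service needed at $s$ occurs in a state $k'e_i+e_s$ with $k'<k$. Then bring $l$ customers along the initial part of that route, which ends at $s$ and avoids $i$.

In both cases every transition has positive rate under $f$. ∎
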